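# The worst case of the generalized complementary pivot algorithm

Claude

*Autonomous unpublished manuscript*

Todd showed that his generalized complementary pivot algorithm can require quadratically many iterations. We determine its worst case to within an absolute constant factor. Consider systems of order $n$ on $k$ ordered facets, with $r=\min\{n,k-n\}\ge2$. Under Todd's rule for non-unique pivots, the worst case has order $r\binom{k-1}{r-1}$ for a primoid and a duoid, and order $r\binom kr$ for a semi-primoid and a semi-duoid. If non-unique pivots are resolved in the best possible way, the worst case for a primoid and a duoid has order $\binom{k-1}{r-1}$. Each lower bound is attained by one instance for all choices of the special facet.

## 1. Introduction

Complementary pivoting originated with Lemke and Howson [9]. Todd [15] formulated it for abstract systems called primoids and duoids, and gave a generalized complementary pivot algorithm (GCPA). Semi-duoids were later studied independently by Edmonds [4] under the name of Euler complexes.

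Put $r=\min\{n,k-n\}$ and $N=\binom{k-1}{r-1}$. For $r\ge6$, Theorem 8.2 of [15] gives a primoid and a duoid of order $n$ on $k$ facets for which the GCPA needs about $(k-r)^2/54$ iterations or more, whichever special facet is chosen. The proof uses a duoid of large diameter.

Much larger diameters are now known. For fixed $r$, Criado and Santos [3] obtained order $k^{r-1}$. For fixed $r\ge3$ and $k\to\infty$, Bohman and Newman [2] showed that the maximum for pseudo-manifolds is $(2/r^2+o(1))N$. Glock, Parczyk, Rathke and Szabó [6] found the exact maximum for arbitrary complexes, for fixed $r$ and large $k$. However, by the volume bound of Santos [13], no such diameter exceeds $\binom{k}{r-1}/(r-1)\le 2N/(r-1)$. In another direction, exponentially long complementary paths in particular classes of problems were found by Murty [11], Morris [10], Savani and von Stengel [14], and Edmonds and Sanità [5].

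We show that, for all $r\ge2$, the worst case of the GCPA on a primoid and a duoid has order $rN$, with absolute constants. This exceeds every possible diameter bound by a factor of order at least $r^2$. For $k=2n$ it has order $\sqrt k\,2^k$. For semi-primoids and semi-duoids the order is $r\binom kr$, a higher power of $k$ even for fixed $r$. These two results concern the rule of [15] for non-unique pivots, and the examples depend on the ordering of the facets. The best bound valid for all rules on a primoid and a duoid has order $N$.

Section 2 gives the definitions and Section 3 two auxiliary constructions. In Section 4 we complete incomplete pivoting structures and treat small orders. Sections 5 and 6 contain the main construction, and in Section 7 we extract a primoid and a duoid from it. The main theorem is proved in Section 8.

## 2. Notation and definitions

Let $S$ be a totally ordered set of $k$ *facets*. We write $T+e$ and $T-e$ for $T\cup\{e\}$ and $T\setminus\{e\}$. An $(n-1)$-subset of $S$ is a *ridge*. Two sets of equal size are *adjacent* if they differ by one exchange. We write $x\gtrsim y$ if $x\ge cy$ for an absolute constant $c>0$.

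**Definition 2.1** [15]. A family of $n$-subsets of $S$, called *vertices*, is a *semi-primoid* if each $(n+1)$-set contains an even number of them. It is a *semi-duoid* if each ridge lies in an even number of them. Minimal non-empty families of these kinds are *primoids* and *duoids*.

The $n$-sets containing a given ridge form a *simplicial* primoid, and those inside a given $(n+1)$-set form a simplicial duoid. Both parity conditions are preserved by symmetric differences. Hence a semi-primoid is a disjoint union of primoids, and similarly for semi-duoids.

The GCPA is given a semi-primoid $\pi$, a semi-duoid $\delta$ and a vertex $G\in\pi\cap\delta$. It chooses a *special facet* $e$, and moves through *nodes* $(P,D)\in\pi\times\delta$ with $P\subseteq D+e$. If $e\notin D$, a *primal pivot* replaces $P$ by another vertex of $\pi$ inside $D+e$. If $e\in P$, a *dual pivot* replaces $D$ by another vertex of $\delta$ containing the ridge $P-e$. The algorithm starts at $(G,G)$ and alternates the two kinds of pivot until $P=D$ again. The number of *iterations* is half the number of pivots, rounded up.

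A pivot is *unique* if there are just two eligible vertices, counting the current one. In general the eligible vertices are listed in order of the facet omitted from $D+e$, or adjoined to $P-e$. The first is paired with the second, the third with the fourth, and so on, and the current vertex is replaced by its partner. Under this *pairing rule* no node is repeated [15, Section 6].

The map $(P,D)\mapsto(S\setminus D,S\setminus P)$ exchanges primoids with duoids and $n$ with $k-n$, and it preserves the pairing rule. We therefore assume from now on that $n=r\le k/2$.

We shall use the following estimate. If $j$ is large, $j\le 2x/3$ and $0\le x-x'=O(x/j)$, then

$$\binom{x'}{j}\ge\Big(1-\frac{x-x'}{x-j}\Big)^{j}\binom xj\gtrsim\binom xj. \tag{1}$$

## 3. Two auxiliary constructions

Consider a graph on an ordered set of nodes, with two *terminals* $s,s'$ of degree one and all other degrees even. At each non-terminal node, pair the edges consecutively in the order of their other ends. We call the graph *threaded* if the resulting trail from $s$ to $s'$ uses every edge. A path is threaded in any order.

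**Lemma 3.1.** *For $L\ge2$ there is a bipartite threaded graph with at most $8L$ nodes and at least $L^2$ edges.*

**Proof.** Write the edges of $K_{L,L}$ as $(i,j)$. Pair $(i,j)$ with $(i,j+1)$ if $i+j$ is even, and with $(i+1,j)$ if $i+j$ is odd, whenever these edges exist. The sum $i+j$ is strictly monotone along each resulting trail, so no trail is closed.

An edge left unpaired at a node is the first or last edge there. Give it a partner leading to a new pendant node, placed before or after all the original nodes of the opposite side, respectively. The pairing is now the consecutive one. There are at most $4L$ pendant nodes and $2L$ trails. Join the trails end to end, each time by an edge or through one new node, so that the graph stays bipartite. ∎

The next lemma supplies a long induced path between two levels of the Boolean lattice. Colouring the exchanges and recording the colour in extra elements is a device used by Ning [12] for the middle levels. Here a prefix code keeps the number of colours small.

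**Lemma 3.2.** *Let $\rho$ exceed a suitable absolute constant, and let $\rho\le0.6|X|$. There are distinct $\rho$-subsets $K_1,\dots,K_\ell$ of $X$, with $\ell\gtrsim\binom{|X|}{\rho}$, such that $K_i$ and $K_{i+1}$ are adjacent and their union contains no other $K_j$.*

**Proof.** Put $x=|X|$ and $\beta=\lceil100x/\rho\rceil$. Let $\kappa_j$ be the binary string $(10)^{j-1}01$. An interchange of unequal letters in positions $p,p+1$ of a string is *allowed* in two cases:

- $p<\beta$, when it has colour $p$;
- $j\beta\le p<(j+1)\beta$ for some $j\ge1$ and the string begins with $\kappa_j$, when it has colour $\beta+(p\bmod\beta)$.

The allowed interchanges are the edges of a graph on strings, which we identify with sets. No $\kappa_j$ is a prefix of another, so the edges at a string have distinct colours. We also claim:

(∗) If $ww'$ is an edge, no third string of the same weight contained in $w\cup w'$ meets an edge of the same colour.

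Such a string arises from $w\cup w'$ by deleting a one outside positions $p,p+1$, so it has equal letters in those positions. This settles the claim unless $p\ge\beta$ and the deletion is within $\kappa_j$. In that case the string begins with $(10)^i00$ for some $i\ge0$, and hence with none of the strings $\kappa_1,\kappa_2,\dots$.

Call a string *good* if, whenever $j\beta$ is at most its length, its first $j\beta$ letters include at least $j$ zeros and $j$ ones. We show by induction on the length that good strings of equal length and weight are connected.

This is clear for length at most $\beta$. For length in $(j\beta,(j+1)\beta]$, call the first $j\beta$ letters the head and the rest the tail. Any head beginning with $\kappa_j$ is good. By induction a good head can be rearranged into any such head of the same weight, and the tail can then be permuted freely.

Suppose the head of the first string has fewer ones than that of the second. Then it has at least $j+1$ zeros, and its tail contains a one. Make the head begin with $\kappa_j$ and end in zero, make the tail begin with one, and interchange these two letters. Repeat until the heads have equal weight. Then match the tails, and finally the heads. This completes the induction.

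Now take a random string of length $x-5\beta$ and weight $\rho-1$. Among its first $j\beta$ letters, the expected numbers of zeros and of ones are both at least $50j$. A hypergeometric variable of mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$ [8, Theorem 2.10]. So at least half of the strings are good.

Take a rooted spanning tree of the component containing the good strings, and walk around it, traversing each edge once in each direction. Of the $5\beta$ unused elements of $X$, assign one to each pair consisting of a colour and a direction (towards or away from the root). Keep $\beta$ others as spares. For a traversal from $w$ to $w'$ with assigned element $q$, list $w+q$ and then $w'+q$. After the first arrival at a non-root string $w'$, also list $w'+q'$ for every spare $q'$.

The listed sets are distinct, and consecutive ones are adjacent. A union $w+q+q'$ contains only two of them, and by (∗) so does a union $(w\cup w')+q$. Finally, by (1),

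$$\ell\gtrsim\beta\binom{x-5\beta}{\rho-1}\gtrsim\frac x\rho\binom{x-1}{\rho-1}=\binom x\rho. \qquad ∎$$

## 4. Incomplete pivoting structures

Let $\pi_0,\delta_0$ be arbitrary families of $n$-sets, both containing $G$. The GCPA can be applied to them for as long as each pivot has an even number of eligible vertices. We call this the *run* for $e$, and describe it by its alternating ridges and dual vertices. The following is a variant of the completion in [15, Section 7] that adds no facets.

**Lemma 4.1.** *Suppose $\pi_0=\{U+\theta:U\in\mathcal A,\ \theta\in T\}$, where $\mathcal A$ is a family of ridges disjoint from $T$. Suppose some facet $b$ lies in no member of $\delta_0$. Then there are a semi-primoid $\bar\pi\supseteq\pi_0$ and a semi-duoid $\bar\delta\supseteq\delta_0$ such that:*

(a) *an $(n+1)$-set containing a positive even number of members of $\pi_0$ contains no other vertex of $\bar\pi$;*

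(b) *a ridge lying in a positive even number of members of $\delta_0$ lies in no other vertex of $\bar\delta$.*

*In particular, for each $e$ the GCPA on $\bar\pi,\bar\delta$ begins with the run for $e$.*

**Proof.** Let $\bar\pi$ be the symmetric difference of the simplicial primoids of the ridges in $\mathcal A$. Its vertices outside $\pi_0$ are the $n$-sets $P$ that avoid $T$ and contain an odd number of members of $\mathcal A$. An $(n+1)$-set containing such a $P$ and meeting $T$ has the form $P+\theta$. It therefore contains an odd number of members of $\pi_0$.

Let $\bar\delta$ be the symmetric difference of the simplicial duoids of the sets $D+b$, for $D\in\delta_0$. Its new vertices are the sets $U+b$ with $U$ in an odd number of members of $\delta_0$. The only ridge in $U+b$ avoiding $b$ is $U$. ∎

Two members of $\pi_0$ are *tied* if they are the only ones in some $(n+1)$-set. Two members of $\delta_0$ are *tied* if they are the only ones containing some ridge. We extend both relations transitively.

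Let $\pi\subseteq\bar\pi$ and $\delta\subseteq\bar\delta$ be a primoid and a duoid containing $G$. Each contains both or neither of two tied vertices. Consequently a run made of unique pivots persists in $\pi,\delta$, and its pivots remain unique.

**Lemma 4.2.** *For each $n\ge2$ there is $c_n>0$ such that the following hold for all large $k$. There are a primoid, a duoid and a common vertex from which, for every $e$, the GCPA begins with at least $c_nk^{n-1}$ unique pivots. There are a semi-primoid, a semi-duoid and a common vertex from which, for every $e$, it makes at least $c_nk^n$ pivots.*

**Proof.** Split $S$ into $n$ nearly equal classes, and let $\pi_0$ consist of all transversals. Select $q=\lfloor k/n\rfloor-1$ facets in each class, and let $b$ be an unselected facet. Place a threaded graph $\Gamma_i$, preserving its order, on selected facets of class $i$. Let $G$ consist of the terminals $s$ of these graphs.

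For each $i$ choose $i'\ne i$. List the $q^{n-2}$ transversals of the selected facets of the other $n-2$ classes as $T_1,T_2,\dots$, with $T_1\subset G$ and consecutive ones adjacent. Let $\delta_0$ consist of $G$ and, for each $i$, the following sets:

- $T_j$ together with an edge of $\Gamma_{i'}$;
- $T_j\cup T_{j+1}$ together with the terminal $s'$ of $\Gamma_{i'}$ if $j$ is odd, or $s$ if $j$ is even.

These sets miss class $i$, so they contain no ridge meeting that class. If $e$ is in class $i$, every primal pivot is unique. The run goes from $G$ to the ridge of $G$ missing class $i$, and then follows the trails through all $q^{n-2}$ copies of $\Gamma_{i'}$.

Apply Lemma 4.1, with $T$ one of the classes. Paths on $q$ nodes give the first assertion. Lemma 3.1 with $L=\lfloor q/8\rfloor$ gives the second. ∎

## 5. Modes and switches

In Sections 5–7, $n$ exceeds a suitable absolute constant. The symbol $o(1)$ tends to zero as $n\to\infty$, uniformly in $k\ge2n$.

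Our runs will spend their time in long excursions, called sweeps, which start from many different ridges. The itinerary through these ridges must avoid $e$, although $\delta_0$ cannot depend on $e$. We therefore make the run discover $e$ and record it in other facets. Since $e$ might itself be one of the recording facets, we build several copies of the mechanism, called stages. Duplication serves a similar purpose in Goldberg, Papadimitriou and Savani [7]. This section explains how the parts are kept from interfering.

There are 21 *stages*, numbered $0,\dots,20$. Each has six *modes* of its own: three scan modes, called *first*, *in* and *out*; two transfer modes, called *odd* and *even*; and a sweep mode. There is one further mode, *start*.

Put $L=2\lceil k/n\rceil$. Choose disjoint *cells* $\Theta_0,\dots,\Theta_3\subset S$. Each consists of $L$ facets assigned to every sweep mode and one facet assigned to every other mode, except that $\Theta_0$ has an additional facet $b$. Let $S_0$ be the rest of $S$, and put $m=|S_0|=k-O(L)$. Subsets of $S_0$ are *words*.

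Split $S_0$ into nearly equal sets $E_1,\dots,E_{20}$. The facets of $E_i$ *belong* to stage $i$. The facets in the cells belong to stage 0, and we put $E_0=\emptyset$.

A *tag* in stages $1,\dots,20$ consists of one facet other than $b$ from each cell. In stage 0, one of the four cells is omitted. There are thus five *kinds* of tag. The run for $e$ will use the kind that omits the cell containing $e$, or the four-facet kind if $e\in S_0$. A tag is *pure* if all its facets have the same mode.

Put $\nu=n-4$ in stage 0 and $\nu=n-5$ otherwise. *Ridge words* have size $\nu$, *dual words* have size $\nu+1$, and *primal words* have size $n-4$. For a word $u$ avoiding $e$, put $u^e=u+e$ if $e\in S_0$, and $u^e=u$ otherwise.

In Section 6 we give each mode $\alpha$ a family $F_\alpha$ of primal words, and each mode other than start a family $B_\alpha$ of dual words. We also choose $g\in F_{\rm start}$. The vertex $G$ is $g$ together with the four facets of mode start.

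**Definition 5.1.** The family $\pi_0$ consists of the sets $\{\theta_0,\dots,\theta_3\}\cup p$, with $\theta_i\in\Theta_i$ and $p$ a word of size $n-4$, subject to one condition: if two of $\theta_1,\theta_2,\theta_3$ have the same mode $\alpha$, then $p\in F_\alpha$.

The family $\delta_0$ consists of $G$, the members of certain switches, and all sets $\tau\cup d$ where $d\in B_\alpha$ and $\tau$ is a pure tag of mode $\alpha$, of a kind used by the stage of $\alpha$.

A *switch* at a ridge word $u$ joins two pure tags of the same kind. These either have different modes or differ in just one cell. Change the first into the second one cell at a time, through tags $\sigma_0,\dots,\sigma_l$. The members of the switch are the sets $\sigma_{i-1}\cup\sigma_i\cup u$, and its *ends* are the ridges $\sigma_0\cup u$ and $\sigma_l\cup u$.

Our switches will have distinct ends. For a given word and kind, at most one switch will join two given different modes. Note that Lemma 4.1 applies, with $T=\Theta_0$.

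**Lemma 5.2.** *Let $\alpha$ be a mode of the stage of $e$, and let $\tau$ be a pure tag of mode $\alpha$, of the kind for $e$.*

(a) *If $d\in B_\alpha$ avoids $e$, the members of $\pi_0$ in $(\tau\cup d)+e$ correspond to the members of $F_\alpha$ in $d^e$.*

(b) *The members of $\delta_0$ containing a ridge $\tau\cup u$ are the sets $\tau\cup d$ with $u\subset d\in B_\alpha$, and one member of the switch ending there, if any. A ridge $G-f$ lies only in $G$ and in one member of the switch ending there, if any.*

(c) *An intermediate ridge of a switch lies in exactly two members of $\delta_0$. If a switch at $u$ joins modes $\gamma,\gamma'$ and $u^e\in F_\gamma\cap F_{\gamma'}$, then a run for $e$ that enters it crosses it by unique pivots.*

**Proof.** For (a), $\tau+e$ has one facet in each cell, and at least two of those in $\Theta_1,\Theta_2,\Theta_3$ have mode $\alpha$.

A ridge in (b) or (c) can lie in a member of another kind only if the ridge omits a cell and the member meets all four. That member is not in a switch, since its word would be too small. Its tag is therefore pure, with a mode outside stage 0. This forces the member to be $G$.

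Within one kind, members outside switches have pure tags, and a switch member contains just two ridges of that kind. An intermediate tag displays both modes of its switch, so together with the word it determines the switch. This proves the assertions about $\delta_0$.

Finally, a switch member together with $e$ has one doubly occupied cell. It therefore contains at most two members of $\pi_0$, and the hypothesis of (c) puts both in $\pi_0$. ∎

## 6. The words and the course of the run

We describe one stage, omitting its index. In stage 0 every switch is made for each of the four kinds of tag.

**(1) The start.** In $S_0\setminus E$ choose disjoint sets $W,X,Z,W'$, each entirely preceding the next, with

$$|W|=|W'|=8L,\qquad |X|=\lfloor0.7m\rfloor,\qquad |Z|=2\lfloor0.1m\rfloor.$$

Let $Y\supseteq E$ be the rest of $S_0$. Having done this for all stages, choose a word $g$ of size $n-4$ that contains an element $x_i$ of each $E_i$ ($i\ge1$), at least five elements of each $X$, and no element of any $W$ or $W'$. Put

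$$F_{\rm start}=\{g\}\cup\{g-x_i+e:\ 1\le i\le20,\ e\in E_i\setminus g\}.$$

For each $f\in G$, make a switch from the ridge $G-f$ to the first mode of the stage of $f$.

If $e\notin G$, then $G+e$ contains exactly one other member of $\pi_0$. It is $G-f+e$, where $f=x_i$ if $e\in E_i$, and $f$ is the start facet of the cell of $e$ otherwise. If $e\in G$, put $f=e$. In either case the run enters the switch at $G-f$. The word $u$ of this ridge avoids $e$ and satisfies $u^e\in F_{\rm start}$. We call it the *initial word* for $e$.

The *real labels* of the stage are the elements of $E$, each being its own label. Stage 0 instead has one real label $\infty$, shared by all its facets. Every stage also has a dummy label $*$. The symbols $\infty$ and $*$ lie in no word.

Choose a set $C\subset X$ made up of the following disjoint parts:

- two facets $h,o$;
- two facets $j^-,j^+$ for each label $j$;
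- three sets $A_1,A_2,A_3$ of size $\lceil m^{2/3}\rceil+1$, each with a distinguished *blank* $a_i$.

Put $a=\{a_1,a_2,a_3\}$ and $C_0=a\cup\{h,o\}$. Since $|C|\le(0.1+o(1))m$ and $|X\setminus g|\ge(0.2-o(1))m$, we can arrange that $g\cap C=C_0$.

Put $R=S_0\setminus C$. For each $(\nu-5)$-subset $w$ of $R$ define the ridge words

$$[w]=a\cup\{h,o\}\cup w,\qquad [w]_j=a\cup\{j^-,j^+\}\cup w.$$

The initial word for a facet with label $j$ has the form $[w_j]$, where $j\notin w_j$. Let $w_*$ be any one of these sets $w_j$.

**(2) The scan modes.** For each $w$, let $j_1,j_2,\dots$ be the labels not in $w$, and form the sequence

$$o,\ j_1^-,\ j_1^+,\ j_2^-,\ j_2^+,\ \dots$$

The dual words consist of $(a\cup w)+h$ together with two consecutive terms. The primal words consist of $a$, an $(n-9)$-set $w'\subset R$, and one of the following pairs:

- $\{h,o\}$, or $\{h,j^-\}$ for any label $j$;
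- $\{j^-,j^+\}$, for a label $j$ with $j\in w'$ or $j=\infty$;
- $\{h,j^+\}$, for any other label $j$.

The dual words for $w$ form a chain, and the ridge word common to two consecutive ones lies in no third dual word. The word $[w]$ lies in exactly one dual word, as does $[w]_j$ for each $j\notin w$.

Suppose $e\notin w$, and let $j$ be the label of $e$. Among the labels not in $w$, only $j$ falls under the second alternative when $w'=w^e$. A run entering at $[w]$ therefore moves along the chain until it reaches the triple $\{h,j^-,j^+\}$, where $h$ leaves. Thus *a scan leads from $[w]$ to $[w]_j$, or in reverse, by unique pivots.*

**(3) The transfer modes.** Give each pair of facets in $S_0\setminus(A_1\cup A_2\cup A_3)$ its own *address*, a transversal of $A_1,A_2,A_3$ without blanks. Call a word *admissible* if it has exactly one facet in each $A_i$ and, whenever these form an address, exactly one facet of the addressed pair. The primal words are all admissible words of size $n-4$.

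For each label $j$, list the $(\nu-5)$-subsets of $R-j$ as $w_j=w^0,w^1,w^2,\dots$, with consecutive sets adjacent. This is possible because Johnson graphs are Hamilton-connected [1].

The $i$th *leg* for $j$ is a sequence of seven exchanges leading from $[w^{i-1}]_j$ to $[w^i]_j$. Three exchanges replace the blanks by the address of the pair $w^{i-1}\triangle w^i$. One replaces $w^{i-1}$ by $w^i$, and three restore the blanks. The unions of consecutive words of this leg are declared dual words of the mode odd or even, according to the parity of $i$.

Legs in the same mode have no ridge word in common, since each pair $(j,w)$ occurs in at most one of them. All their ridge words are admissible. A dual word has either two facets in one $A_i$ or both facets of its addressed pair, so it contains just two admissible ridge words. If $j$ is the label of $e$, then $e$ lies in no $A_i$ and in no pair addressed on these legs, so the same argument applies to the primal words in $d^e$. Thus *the run for $e$ follows a leg for its label by unique pivots.*

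**(4) The sweep mode.** There are two versions.

- In the *thin* version, take a cycle of length $2L$ alternating between $W$ and $W'$. Let $\Gamma_0,\Gamma_1$ be its halves between two opposite nodes $s,s'$, and put $\lambda=L$.
- In the *thick* version, let $\Gamma_0=\Gamma_1$ be the graph of Lemma 3.1, with its sides placed in order in $W$ and $W'$. Put $\lambda=L^2$.

Let $\rho$ range over the integers in $[0.6n,0.8n]$ of one parity, to be chosen in Lemma 6.2. Then $\rho\le0.6|X|$. For each $\rho$ take sets $K_1,\dots,K_{\ell_\rho}$ from Lemma 3.2, permuting $X$ so that $K_1\cap C=C_0$. They define a *track*, as follows.

- The *joints* are the sets $K_i+v$, with $v$ a node of $\Gamma_{i\bmod2}$.
- The *crossing links* are the sets $K_i+v+v'$, with $vv'$ an edge of $\Gamma_{i\bmod2}$.
- The remaining *links* are $(K_i\cup K_{i+1})+s'$ for odd $i$ and $(K_i\cup K_{i+1})+s$ for even $i$.

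Each link contains exactly two joints of its track. For a crossing link these arise by deleting a facet of $W$ or a facet of $W'$. For the other links both deleted facets lie in $X$.

The track is thus a chain of threaded graphs. The pairing rule at the joints leads from the *first joint* $K_1+s$ through all the links to a *last joint*. These two joints lie in one link each, and all others lie in an even number. Over all tracks, the sizes of joints have one parity and those of links have the other.

Divide $Z$ into *couples* of consecutive facets. For $z\subseteq Z$, let $t(z)$ be the number of couples that meet $z$ in exactly one facet. Then $t(z)\equiv|z|\pmod2$. Call $z$ *regular* if the number of couples contained in $z$ has a prescribed parity, also to be chosen in Lemma 6.2. Call $z$ *positive* if it contains the larger facet of an even number of couples.

In what follows $J$ is a joint, $\Lambda$ is a link, $z$ is regular and $y\subseteq Y$. We take all words of the correct size of the following forms:

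- dual words $\Lambda\cup z\cup y$, with $|z|$ even;
- primal words of *type I*, $J\cup z\cup y$, with $|z|$ even and $z$ positive;
- primal words of *type II*, $\Lambda\cup z\cup y$, with $|z|$ odd.

The parity conditions give the following complete list of the incidences we need.

(i) For $|z|$ even, a ridge word $J\cup z\cup y$ lies exactly in the dual words $\Lambda\cup z\cup y$ with $J\subset\Lambda$.

(ii) For $|z|$ odd, a ridge word $\Lambda\cup z\cup y$ lies exactly in the dual words obtained by adding either facet of a couple disjoint from $z$.

(iii) For $|z|$ even, a word $\Lambda\cup z\cup y$ of size $n-3$ contains exactly $t(z)$ words of type II, each obtained by emptying a singly occupied couple. It contains two words of type I if $z$ is positive, and none otherwise.

A *port* is a ridge word $J\cup z\cup y$ with $J$ a first joint and $z$ regular of even size. It is *positive* if $z$ is. Every port has the form $[w]$. No initial word is a port, since $g$ avoids $W\cup W'$.

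There are $M=L^{n-1-\nu}$ pure sweep tags of a given kind, and $M$ is even. List them as $\tau_1,\dots,\tau_M$, with consecutive ones differing in one cell. At every port, make switches from the mode in to $\tau_1$, from $\tau_{2i}$ to $\tau_{2i+1}$ for $1\le i<M/2$, and from $\tau_M$ to the mode out. At the word obtained from the port by substituting the last joint for the first, make switches from $\tau_{2i-1}$ to $\tau_{2i}$ for $1\le i\le M/2$.

**Lemma 6.1.** *Suppose the run switches from the mode in at a positive port $J\cup z\cup y$ on track $\rho$. Then it reaches the mode out at the same port, after at least $M\lambda\ell_\rho(t(z)+1)$ primal pivots. If the words of type II are omitted, it does so by unique pivots, of which at least $M\lambda\ell_\rho$ are primal.*

**Proof.** Put $t=t(z)$, which is even, and number the singly occupied couples $1,\dots,t$ in order. By (ii), after one of them is emptied, the pairing rule inserts the other facet of that couple. This *flip* reverses positivity. It preserves regularity and the set of singly occupied couples.

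Suppose the run enters a crossing link with $z$ positive. By (iii), the eligible primal words, named by the location of the omitted facet, are paired as

$$(W,1),\ (2,3),\ \dots,\ (t,W')$$

when the current subset of $Z$ is positive, and as

$$(1,2),\ (3,4),\ \dots,\ (t-1,t)$$

when it is not. For $t=0$ the first list is just $(W,W')$. Hence the run flips all $t$ couples, in increasing or decreasing order, and leaves by the other joint. This takes $t+1$ primal pivots, and the new subset of $Z$ is again positive.

At a non-crossing link, the two words of type I come first in the list and are paired with each other. The run passes through with no flip.

By (i) the run follows the track to its last joint. There it switches to the next tag and follows the track back. Each crossing link has now been used twice, so $z$ is restored. This round trip is made $M/2$ times.

Without the words of type II, the run follows the track in the same way with no flips. We use this variant only in the thin version, where each joint lies in at most two links; it is there that all the pivots are unique. ∎

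Here and below, the variant without words of type II always means the thin version with those words omitted.

**(5) The remaining switches.** For each real label $j$, join the modes first and odd at $[w_j]_j$. For each label $j$, real or dummy, and each $w^i$ with $i\ge1$ in its list, make switches at $[w^i]_j$ as follows.

- If $[w^i]$ is a port, and either it is positive or $j=*$, join the transfer mode of the parity of $i$ to the mode in. Join the mode out to the other transfer mode.
- Otherwise join the two transfer modes.

By inspection, all the switches satisfy the requirements stated after Definition 5.1.

Let $j$ be the label of $e$, and suppose $e\notin w$. Then $[w]^e$ is a primal word of the scan modes, and $[w]_j^e$ is a primal word of both the scan and the transfer modes. At the sweep switches met in Lemma 6.1, the primal word is of type I. So Lemma 5.2(c) applies to every switch the run meets.

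The run for $e$ is now determined. It leaves $G$, scans from $[w_j]$ to $[w_j]_j$, and follows the legs for $j$ in order. Whenever it reaches $[w]_j$ with $[w]$ a positive port, it scans back to $[w]$ in the mode in. It then sweeps, scans forward in the mode out, and continues. Thus *the run sweeps from every positive port of its stage that avoids $e$.*

**Lemma 6.2.** *The two parities can be chosen in each stage so that every run has $\gtrsim nN$ primal pivots in the thin version, and $\gtrsim n\binom kn$ in the thick version. In the thin version without words of type II, every run has $\gtrsim N$ primal pivots, and all its pivots are unique.*

**Proof.** Put $Q=(X\cup Z\cup Y)-e$ and $m'=|Q|=k-O(L)$. Choose a $(\nu-1)$-subset of $Q$ uniformly at random. Let $\rho$ be the size of its part in $X$, and let $z,y$ be its parts in $Z,Y$. The distribution of $(\rho,z)$ is the same for all $e$ in the stage. We have

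$$\mathbb E\rho=(0.7+o(1))n,\qquad \mathbb E|z|=(0.2+o(1))n,$$

$$\mathbb E\,t(z)=|Z|\,\frac{(\nu-1)(m'-\nu+1)}{m'(m'-1)}\ge(0.1-o(1))n.$$

An exchange alters each of these three variables by at most 2. By Azuma's inequality, exposing the elements one at a time, all three are within $n^{2/3}$ of their means with probability $1-o(1)$. For $i=(0.2+o(1))n$,

$$\frac{\Pr(|z|=i+1)}{\Pr(|z|=i)}=\frac{(|Z|-i)(\nu-1-i)}{(i+1)(m'-|Z|-\nu+2+i)}=1+o(1).$$

So $|z|$ is even with probability $\frac12+o(1)$. When $t(z)>0$, flipping the first singly occupied couple is an involution that reverses positivity.

Choose the best of the four pairs of parities. Then, with probability at least $1/20$, the integer $\rho$ indexes a track, and $z$ is regular, positive and of even size with $t(z)\ge n/20$.

Each such triple $(\rho,z,y)$ determines a positive port avoiding $e$, and arises from $\binom{|X|}{\rho}$ subsets of $Q$. By Lemma 3.2, the sum of $\ell_\rho$ over these ports is $\gtrsim\binom{m'}{\nu-1}$. Since $L\ge k/\nu$, estimate (1) gives

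$$M\lambda\binom{m'}{\nu-1}=\frac\lambda L\,L^{n-\nu}\binom{m'}{\nu-1}\ge\frac\lambda L\binom{m'}{n-1}\gtrsim\frac\lambda L\,N.$$

Now apply Lemma 6.1, noting that $LN\ge\binom kn$. ∎

## 7. Passing to a primoid and a duoid

The sweeps use non-unique pivots, which could change if vertices were discarded. We show that no relevant vertex is lost.

**Lemma 7.1.** *In the thin version, let $\pi\subseteq\bar\pi$ and $\delta\subseteq\bar\delta$ be a primoid and a duoid containing $G$. For every $e$, the GCPA on $\pi,\delta$ begins with the run for $e$.*

**Proof.** Fix $e$, and with it a stage and a kind of tag.

Consider first $\delta$. For a port $[w]=J\cup z\cup y$, the vertices $\tau_i\cup\Lambda\cup z\cup y$, over all $i$ and all links of its track, are tied together through the joints and switches. They are also tied to the chains for $w$ in the modes in and out.

The legs and switches of the dummy label tie these classes to one another, for all ports, positive or not. The run reaches its first sweep by unique pivots, so the resulting class contains $G$. Hence $\delta$ contains every vertex formed from a pure sweep tag of this kind and a dual sweep word.

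Now consider $\pi$. Two members of $\pi_0$ that differ only in one cell are tied. Fix a word $p$, and consider the vertices $\tau\cup p$, where $\tau$ is a pure four-facet tag of any mode $\alpha$ with $p\in F_\alpha$. These are all tied, since we can change one cell at a time. A vertex with word $p$ whose facets in the cells are a pure three-facet tag and $e$ is tied to them as well.

Call $p$ *retained* if these vertices lie in $\pi$. By Lemma 4.1(a), if a word of size $n-3$ contains an even number of members of $F_\alpha$, then an even number of those members are retained.

All primal transfer words of the stage are retained. Indeed, replacing a facet of $A_i$ by its blank preserves admissibility, and the union of the two words contains no third primal transfer word. So a word is retained exactly when its blank version is. Two adjacent blank words are both retained or both not, since we may write the address of their symmetric difference into each and consider the union. All blank words are connected by exchanges. Finally, some transfer word is retained, because the run reaches its first leg by unique pivots.

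A sweep word containing the first joint or first link of its track contains the three blanks and no other facet of the $A_i$. When that joint or link is its whole part in $W\cup X\cup W'$, it is therefore a transfer word, and is retained.

Let $\Lambda,\Lambda'$ be consecutive links. Their union contains no third link of the track, because $\Gamma_0,\Gamma_1$ are paths sharing only their ends and the $K_i$ satisfy Lemma 3.2. The union is not a joint of any track, since it has at least two facets in $W\cup W'$. So, for regular $z$ of odd size, a word $\Lambda\cup\Lambda'\cup z\cup y$ of size $n-3$ contains exactly two primal sweep words. Induction from the first link shows that all words of type II are retained.

In (iii), the number $t(z)$ of words of type II is even. The two words of type I there are consequently both retained or both not. Induction from the first joint shows that all words of type I are retained.

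We now follow the run. At a unique pivot, the next vertex is tied to the current one. At any other pivot, all the eligible members of $\pi_0$ or $\delta_0$ come from sweep words, and we have shown that they survive. By Lemma 4.1 there are no further eligible vertices. So the pairing rule makes the same choice at every step. ∎

## 8. Bounds on the number of iterations

**Theorem 8.1.** *There is an absolute constant $c>0$ with the following properties. Let $S$ be a totally ordered set of $k$ facets, let $r=\min\{n,k-n\}\ge2$, and put $N=\binom{k-1}{r-1}$. All systems below have order $n$ on $S$.*

(a) *There are a primoid, a duoid and a common starting vertex for which the GCPA, with the pairing rule, requires at least $crN$ iterations for every special facet. On a primoid and a duoid it never requires more than $2rN$.*

(b) *There are a semi-primoid, a semi-duoid and a common starting vertex for which the GCPA, with the pairing rule, requires at least $cr\binom kr$ iterations for every special facet. It never requires more than $r\binom kr$.*

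(c) *There are a primoid, a duoid and a common starting vertex for which at least $cN$ iterations are required for every special facet, however non-unique pivots are resolved. For any primoid, duoid, common starting vertex and special facet, some resolution requires at most $N+2$ iterations.*

**Proof.** As in Section 2, we may assume $n=r$.

For $n$ above an absolute constant, the lower bounds follow from Lemmas 4.1 and 6.2. For (a) use the thin version and Lemma 7.1. For (b) use the thick version. For (c) use the thin version without words of type II, whose runs consist of unique pivots and so persist in a primoid and a duoid.

For each of the finitely many smaller $n$, Lemma 4.2 gives the lower bounds when $k$ is large. Finitely many pairs $(n,k)$ remain. For these, take a simplicial primoid and duoid with a common vertex, and decrease $c$.

We turn to the upper bounds. The number of iterations exceeds the number of primal pivots by at most one. For a given $D$ there are at most $n+1$ eligible primal vertices. Since no node is repeated, at most $\lfloor(n+1)/2\rfloor$ primal pivots are made at $D$. The number of iterations is therefore at most

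$$\lfloor(n+1)/2\rfloor\,|\delta|+1.$$

As $|\delta|\le\binom kn$, this proves (b).

Represent each $n$-set by the incidence vector of its ridges over $GF(2)$. A duoid is then a minimal dependent family. The $n$-subsets of an $(n+1)$-set sum to zero, so the $N$ sets containing a fixed facet span all the others. Hence a duoid has at most $N+1$ vertices, which proves (a).

For (c), take a shortest sequence of pivots from $(G,G)$ to another node with $P=D$. Any two nodes with the same $D$ are joined by a primal pivot, and any two with the same $P$ by a dual pivot. The sequence therefore alternates, and makes at most one primal pivot at each $D$. It has at most $|\delta|+1\le N+2$ iterations. ∎

Like Theorem 8.2 of [15], the lower bound in (c) holds for one instance under every ordering of $S$ and every rule. The upper bound in (c) shows that the further factor $r$ in (a) cannot be obtained for all rules at once.

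The constant $c$ given by our proof is very small, so for small fixed $r$ the constant of [2] is better than ours in (a) and (c). We do not claim that our examples are proper (that is, that all their pivots are unique), or that they come from polytopes. We have not determined the worst case when both systems are required to be proper.

## References

[1] B. Alspach, "Johnson graphs are Hamilton-connected", *Ars Mathematica Contemporanea* 6 (2013) 21–23.

[2] T. Bohman and A. Newman, "Complexes of nearly maximum diameter", arXiv:2204.11932 (2022).

[3] F. Criado and F. Santos, "The maximum diameter of pure simplicial complexes and pseudo-manifolds", *Discrete & Computational Geometry* 58 (2017) 643–649.

[4] J. Edmonds, "Euler complexes", in: *Research trends in combinatorial optimization* (Springer, Berlin, 2009) 65–68.

[5] J. Edmonds and L. Sanità, "Exponentiality of the exchange algorithm for finding another room-partitioning", *Discrete Applied Mathematics* 164 (2014).

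[6] S. Glock, O. Parczyk, S. Rathke and T. Szabó, "The maximum diameter of $d$-dimensional simplicial complexes", arXiv:2602.20890 (2026).

[7] P.W. Goldberg, C.H. Papadimitriou and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions", *ACM Transactions on Economics and Computation* 1 (2013).

[8] S. Janson, T. Łuczak and A. Ruciński, *Random graphs* (Wiley, New York, 2000).

[9] C.E. Lemke and J.T. Howson, Jr., "Equilibrium points of bimatrix games", *Journal of the Society for Industrial and Applied Mathematics* 12 (1964) 413–423.

[10] W.D. Morris, Jr., "Lemke paths on simple polytopes", *Mathematics of Operations Research* 19 (1994) 780–789.

[11] K.G. Murty, "Computational complexity of complementary pivot methods", *Mathematical Programming Study* 7 (1978) 61–73.

[12] B. Ning, "Kohayakawa's conjecture and clique coverings of complements of paths and cycles", arXiv:2608.11132 (2026).

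[13] F. Santos, "Recent progress on the combinatorial diameter of polytopes and simplicial complexes", *TOP* 21 (2013) 426–460.

[14] R. Savani and B. von Stengel, "Hard-to-solve bimatrix games", *Econometrica* 74 (2006) 397–429.

[15] M.J. Todd, "A generalized complementary pivoting algorithm", *Mathematical Programming* 6 (1974) 243–263.
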